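# How Many Dimensions Does an Ontology Need? Convex Geometric Models beyond Quasi-Chained Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Region-based embeddings represent relations as convex sets, so that rules become spatial constraints. Gutiérrez-Basulto and Schockaert represented the finite models of quasi-chained ontologies exactly in this way, with one dimension per object. We strengthen their result in two directions. First, we extend it to *weakly quasi-chained* ontologies, whose rule bodies may be cyclic. Second, for large classes of ontologies we make the dimension independent of the data and allow infinite models. In particular, two dimensions suffice for every sticky ontology. For constant-free datalog programs, matching lower bounds yield a decidable trichotomy. In the worst case over all relabellings of a program's rules, either a constant dimension suffices, or models with $n$ objects need dimension $\Theta(n)$, or some model with two objects has no convex representation.

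## 1 Introduction

A knowledge graph embedding assigns vectors to entities and uses them to decide which facts are plausible. In a region-based embedding, an $r$-ary relation is a subset of $\mathbb R^{rm}$, and a fact holds when the concatenated vectors of its arguments lie in that subset. An ontology can then be built into the geometry: if the regions satisfy its rules at all points of the space, every prediction about a new entity will respect those rules. Regions are usually required to be convex. This raises the question of which ontologies are compatible with convexity, and at what cost in dimensions.

The basic result is due to Gutiérrez-Basulto and Schockaert (2018, Proposition 3). They call a rule *quasi-chained* if each body atom shares at most one variable with the preceding atoms taken together. Given a model of such rules with $n<\infty$ objects, they represent it exactly by convex regions in dimension $n$. (Repeated variables within an atom need care; see Example 2.)

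Quasi-chainedness only inspects rule bodies, but heads matter too. Consider the following rules, none of which is quasi-chained:

$$R(x,y)\wedge S(x,y)\to T(x,y)\tag{1}$$
$$R(x,y)\wedge S(x,y)\to U(x)\tag{2}$$
$$R(x,y)\wedge S(x,y)\to \bot\tag{3}$$

We will see that every model of (1) can be represented in dimension 2. Every finite model of (2) can also be represented, but the worst case needs dimension $\Theta(n)$. Rule (3) is the known example with a model that cannot be represented at all.

**Objective and Contributions.** Our aim is to determine what separates these three behaviours. The main result, Proposition 4, improves on the quasi-chained theorem as follows.

- It covers all *weakly quasi-chained* ontologies. This class contains the quasi-chained ontologies without repeated variables, all sticky ontologies, and ontologies of neither kind.
- For *almost sticky* ontologies, it reduces the dimension from $n$ to at most the number of unary relation names plus two, and it allows infinite models. This applies to normalised $\mathcal{ELHI}_\bot$.
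- It gives a dimension independent of the data for all constant-free *bridge-free* datalog programs.

We also prove that, among classes of constant-free datalog programs closed under relabelling, neither the first class nor the last can be enlarged (Corollary 2). The appendix contains the proofs of all propositions.

## 2 Background

### 2.1 Existential Rules

**Syntax.** A *rule* has the form $\beta_1\wedge\dots\wedge\beta_l\to\exists\bar z.\,H(t_1,\dots,t_r)$. Its terms are variables and constants, and each head variable either occurs in the body or belongs to $\bar z$. Relation names have positive arity. The one exception is $\bot$, which has arity 0, occurs only in heads, and is always false. A rule with head $\bot$ is a *constraint*. An *ontology* $\Sigma$ is a finite set of rules. It is a *datalog program* if it has no existential variables.

**Semantics.** *Objects* are constants and labelled nulls, and we assume that fresh ones are always available. An *interpretation* $\mathcal M$ is a finite or countable set of atoms over objects. We write $R^{\mathcal M}$ for its set of $R$-tuples. A *match* of a set of atoms is an assignment to its variables that makes all the atoms true. $\mathcal M$ is a *model* of $\Sigma$ if every match of a rule body extends to a match of the head. It is a model of the knowledge base $(\Sigma,D)$ if it also contains the set of facts $D$. We count the constants of $\Sigma$ among the objects of $\mathcal M$.

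### 2.2 Geometric Models

An $m$-dimensional *geometric interpretation* $\eta$ assigns a vector in $\mathbb R^m$ to each object of some set, and a region $\eta(R)\subseteq(\mathbb R^m)^r$ to each $r$-ary relation name. The set $\phi(\eta)$ consists of the atoms $R(a_1,\dots,a_r)$ with $(\eta(a_1),\dots,\eta(a_r))\in\eta(R)$.

**Definition 1** (Gutiérrez-Basulto and Schockaert 2018). $\eta$ is a *geometric model* of $(\Sigma,D)$ if

1. $\phi(\eta)$ is a model of $(\Sigma,D)$, and
2. any finitely many points can be named by fresh constants, and further points by fresh nulls, so that $\phi(\eta^*)$ is a model for the resulting extension $\eta^*$.

Given Condition 1, Condition 2 holds iff the regions satisfy $\Sigma$ as relations on all of $\mathbb R^m$. Indeed, if they do, we name the given points and then, in countably many rounds, name witnesses for all rule applications over the points named so far. Conversely, a violation in $\mathbb R^m$ involves finitely many points and persists in every extension that names them.

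We say that $\eta$ *realises* a model $\mathcal M$ of $\Sigma$ if its regions are convex, they satisfy $\Sigma$ on $\mathbb R^m$, and $\phi(\eta)=\mathcal M$. Then $\eta$ is a convex geometric model of $(\Sigma,D)$ for every database $D\subseteq\mathcal M$, so we omit databases from now on.

**Notation.** We write $\mathrm{CH}$ for the convex hull and $\pi_i$ for projection onto position $i$. A *face* of a convex set is a convex subset that contains both endpoints of every segment of the set whose interior it meets. A point is *extreme* if it forms a face on its own.

## 3 Adorned Rules

Suppose that objects are placed at extreme points. A variable that is known to denote an object is then unaffected by taking convex combinations. To check that $\phi(\eta)=\mathcal M$, we only need to examine heads whose arguments are all objects. The next definition propagates this information backwards through the rules.

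**Definition 2** (Adornment). Let $\sigma$ be a rule and $I$ a set of positions of its head. A body term is *bound* in $(\sigma,I)$ if it is a constant or occurs in the head at a position in $I$. The other body variables are *free*. For a body atom $\beta$, let $I_\beta$ be the set of its positions that hold bound terms. The *adornments* of the relation names form the least family such that:

1. the set of all positions of $R$ is an adornment of $R$;
2. if $I$ is an adornment of the head relation of $\sigma\in\Sigma$, then $I_\beta$ is an adornment of the relation of $\beta$, for each body atom $\beta$.

In the second case, we call $(\sigma,I)$ an *adorned rule*.

Note that $\emptyset$ is the only adornment of $\bot$. The *join graph* $G(\sigma,I)$ is the bipartite multigraph whose nodes are the body atoms and the free variables, with one edge for each occurrence of a free variable in an atom. Two parallel edges count as a cycle. A *bridge* is a path between two distinct atoms that both contain a bound term. A *filter* is a unary body atom whose variable is free and occurs more than once in the body.

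**Definition 3.** An ontology $\Sigma$ is

- *weakly quasi-chained* (WQC) if the join graph of every adorned rule is a forest;
- *bridge-free* if it is WQC and none of these forests has a bridge;
- *almost sticky* if, in every adorned rule, each free variable occurs at most once in the body outside filters.

We write $u(\Sigma)$ for the number of relation names that occur in filters of adorned rules.

An $r$-ary relation has at most $2^r$ adornments. All three conditions are therefore decidable, in polynomial time when the arity is bounded.

**Example 1.** Take each of (1)–(3) as an ontology on its own. Rule (1) has no free variables, so it is almost sticky. In (2), the free variable $y$ forms a bridge. In (3), the variables $x$ and $y$ lie on a cycle. The ontology

$$R(x,y)\wedge R(y,z)\to R(x,z),\qquad R(x,y)\wedge S(y,z)\wedge P(x,z)\to T(x,z)$$

is WQC, although it is neither quasi-chained nor sticky.

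**Relation to Known Classes.** A rule is *repetition-free* if no variable occurs twice in one body atom. It is *guarded* if one body atom contains all body variables.

Stickiness (Calì, Gottlob, and Pieris 2012) is defined by marking variables. First mark every body variable that is missing from the head of its rule. Then repeatedly mark a body variable $x$ of a rule with head relation $H$ if some $H$-atom in a body of $\Sigma$ has marked variables at all head positions of $x$. The ontology is *sticky* if no marked variable occurs twice in a body. Here constraints take part in the marking like all other rules.

**Proposition 1.**

1. *Every repetition-free quasi-chained ontology is WQC. If it is also guarded and constant-free, then it is almost sticky.*
2. *Every sticky ontology $\Sigma$ is almost sticky, with $u(\Sigma)=0$.*
3. *Every almost sticky ontology is bridge-free.*

## 4 Limitations of Convex Models

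In this section we show that cycles obstruct convexity and that bridges force a high dimension. Even the shortest cycle can be harmful.

**Example 2.** The constraint $R(x,x)\to\bot$ is quasi-chained and has the model $\{R(a,b),R(b,a)\}$. A convex region containing these two tuples contains $(p,p)$, where $p$ is the midpoint of $\eta(a)$ and $\eta(b)$. Hence this model has no realisation. Proposition 3 of Gutiérrez-Basulto and Schockaert (2018) should therefore be read as a statement about repetition-free rules, which are the ones treated in detail in their proof.

Syntactic classes of rules usually depend on how variables are shared, and survive when relations are given more specific names. We formalise this as follows.

**Definition 4** (Relabelling). A *relabelling* of $\Sigma$ is obtained by taking any finite number of copies of each rule, possibly none, and attaching an index to each occurrence of a relation name other than $\bot$. Distinct pairs of a name and an index count as distinct relation names.

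The quasi-chained, guarded and sticky ontologies are all closed under relabelling. So are the classes of Definition 3: by induction, every adornment of an indexed version of $R$ is an adornment of $R$, so no new join graphs arise.

**Proposition 2.** *Let $\Sigma$ be a constant-free datalog program that is not WQC. Then some relabelling of $\Sigma$ has a model with two objects that has no realisation.*

**Proposition 3.** *Let $\Sigma$ be a constant-free datalog program that is WQC but not bridge-free. Then there is a relabelling $\Sigma'$ of $\Sigma$ such that:*

1. *for all sufficiently large $n$, some model of $\Sigma'$ with $n$ objects has no realisation of dimension below $cn$, where $c>0$ is an absolute constant;*
2. *some infinite model of $\Sigma'$ has no realisation.*

Intuitively, a bridge lets each object select a set of objects that must be linearly separated from its complement. If $\Sigma$ is a single rule whose relation names are pairwise distinct, the proofs apply to $\Sigma$ itself. Thus the fixed rule $R(x,y)\wedge S(y,z)\to T(x,z)$ already needs dimension $\Omega(n)$. The earlier linear lower bound (Gutiérrez-Basulto and Schockaert 2018, Proposition 4) uses an ontology that grows with $n$.

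## 5 Exact Representations by Convex Regions

We now state the main result.

**Proposition 4.** *Let $\mathcal M$ be a model of an ontology $\Sigma$.*

1. *If $\Sigma$ is WQC and $\mathcal M$ has $n<\infty$ objects, then $\mathcal M$ has a realisation of dimension $\max(n-1,1)$.*
2. *If $\Sigma$ is almost sticky, then $\mathcal M$ has a realisation of dimension $u(\Sigma)+2$.*
3. *If $\Sigma$ is a constant-free, bridge-free datalog program, then $\mathcal M$ has a realisation of dimension at most $d(\Sigma)$, a number that depends only on $\Sigma$.*

*In Parts 2 and 3, $\mathcal M$ may be infinite.*

We describe the construction for Parts 1 and 2. Let $O$ be the set of objects of $\mathcal M$. We choose an injective map $v:O\to\mathbb R^m$ whose values are extreme points of $K=\mathrm{CH}(v(O))$. For Part 1, we take affinely independent vectors. For Part 2, we take distinct reals $s_a$ and put

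$$v(a)=\big(s_a,\;s_a^2,\;(\mathbf 1_C(a))_{C\in\mathcal F}\big),\tag{4}$$

where $\mathbf 1_C$ is the indicator function of $C$, and $\mathcal F$ lists the sets $A^{\mathcal M}$ for the names $A$ that occur in filters. Let

$$\widehat R=\mathrm{CH}\{(v(a_1),\dots,v(a_r)) : (a_1,\dots,a_r)\in R^{\mathcal M}\}.$$

The quasi-chained construction uses $\widehat R$ as the region of $R$. This is too small for rule (1), since $\widehat R\cap\widehat S$ may contain points outside $\widehat T$. We therefore enforce membership in $\widehat R$ only where an adornment requires it. Call $\bar p\in K^r$ *pinned* for $R$ if $R$ has an adornment $I$ such that $p_j\in v(O)$ for all $j\in I$. We set $\eta(a)=v(a)$ and

$$\eta(R)=\{\bar p\in K^r : \text{if $\bar p$ is pinned for $R$, then } \bar p\in\widehat R\}.\tag{5}$$

Part 3 also uses the vectors (4), with a larger family $\mathcal F$ and a different definition of the regions.

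**Corollary 1.** *Every model of a sticky ontology has a realisation of dimension 2. Every model of a constant-free, repetition-free, guarded quasi-chained ontology with $u$ unary relation names has a realisation of dimension $u+2$.*

The second statement covers normalised $\mathcal{ELHI}_\bot$ ontologies with $u$ concept names, where $\top$ is not a left-hand side. An axiom $A\sqsubseteq\exists R.B$ is translated using one auxiliary binary relation.

The first bound is optimal. If $R$ is the inequality relation on three objects placed on a line, convexity forces $R(b,b)$ for the middle object $b$. The second bound is optimal up to an additive 3, since $A_1(x)\wedge\dots\wedge A_u(x)\to\bot$ can require dimension $u-1$ (Gutiérrez-Basulto and Schockaert 2018, Proposition 4).

Propositions 2–4 together give the announced trichotomy.

**Corollary 2.** *For a constant-free datalog program $\Sigma$, exactly one of the following holds.*

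1. *$\Sigma$ is bridge-free. For each relabelling, all models have realisations of bounded dimension.*
2. *$\Sigma$ is WQC but not bridge-free. For each relabelling, all models with $n$ objects have realisations of dimension $O(n)$, and some relabelling requires $\Omega(n)$.*
3. *$\Sigma$ is not WQC. Some relabelling has a two-object model without a realisation.*

**Closed Regions.** If all rules are repetition-free and quasi-chained, the proof shows that the hulls $\widehat R$ can be used in place of (5). For finite models, the second statement of Corollary 1 thus holds with polytopes. In general, however, the regions (5) are not closed, and this cannot be avoided.

**Example 3.** Consider the sticky program

$$R(x,y,z)\to R(y,x,z),\qquad R(x,x,y)\to R(x,y,y),$$

and its model that contains all triples over $\{a,b\}$ except $(a,a,a)$. In a realisation $\eta$, put $p_t=(1-t)\eta(a)+t\eta(b)$. Suppose that $(p_t,p_0,p_0)\in\eta(R)$, as is the case for $t=1$. The first rule and convexity give $(p_{t/2},p_{t/2},p_0)\in\eta(R)$. The second rule then gives $(p_{t/2},p_0,p_0)\in\eta(R)$. The excluded triple $(p_0,p_0,p_0)$ is therefore a limit of points of $\eta(R)$.

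## 6 Related Work

The closest work is that of Gutiérrez-Basulto and Schockaert (2018). We take from it the framework, the use of convex hulls over a simplex, and the midpoint argument that Proposition 2 generalises. Bourgaux, Ozaki, and Pan (2021) apply their theorem to attributed description logics, and show by example that role conjunction can prevent convex models. In our terms, a constraint in that example gives the head of rule (1) the empty adornment. Bourgaux et al. (2024) compare the completeness and faithfulness properties of many embedding methods.

Lacerda, Ozaki, and Guimarães (2024) construct strongly faithful convex models for normalised $\mathcal{ELH}$. They use indicator coordinates, as we do in (4), but their dimension $|N_I|+|N_C|+|N_R|\cdot|\Delta|$ grows with the domain $\Delta$. The bound for BoxLitE embeddings of DL-Lite knowledge bases also grows with the number of individuals (Lourenço et al. 2026). Charpenay and Schockaert (2024) capture sets of symmetry, inversion, hierarchy and intersection rules with octagons, and separately certain sets of composition rules. Their first class is sticky, so Corollary 1 applies to all its models. These last two approaches use much simpler regions than ours, in order to make them learnable. We know of no earlier convex representation theorem for sticky rules, and no earlier classification by dimension.

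Several of our tools come from other areas. Adornments are standard in datalog optimisation (Bancilhon et al. 1986). Acyclicity relative to distinguished variables is the *c-acyclicity* of Alexe et al. (2011). Lemma 3 uses the classical gluing of marginals along a tree (Vorob'ev 1962), and Lemma 4 builds on the bottom-up evaluation of acyclic joins (Yannakakis 1981). The linear lower bound is a reduction to a theorem of Alon, Frankl, and Rödl (1985).

## 7 Conclusions and Future Work

Convex regions can represent considerably more than quasi-chained rules, and often in a dimension that does not depend on the data. For constant-free datalog, up to relabelling, cycles of free variables decide whether realisations exist, and bridges decide whether their dimension is bounded.

Some questions remain. With existential variables, our conditions are only shown to be sufficient. Our bound $d(\Sigma)$ is a tower of exponentials whose height grows with the arity, and we do not know its true order. Finally, Example 3 shows that closed regions obey a different classification, which would be useful to determine for learning.

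## Appendix

### Proof of Proposition 1

*Part 1.* Build a join graph by adding the body atoms in order. Each new atom has at most one edge to a variable that is already present, and exactly one edge to each new variable. So no cycle arises, even when all variables are free.

Suppose the rule is also guarded and constant-free. A non-unary atom other than the guard would share two variables with the guard, giving a cycle in $G(\sigma,\emptyset)$. Hence all other atoms are unary, and those with a free variable are filters.

*Part 2.* We show by induction that each adornment $I$ of $R$ either contains all positions, or comes with an $R$-atom in some body that has marked variables at all positions outside $I$. Suppose this holds for $I$, and let $\sigma$ have head relation $R$. A free variable of $(\sigma,I)$ is absent from the head or occurs there only outside $I$. In both cases it is marked. Each body atom $\beta$ thus witnesses the claim for $I_\beta$. It follows that all free variables of adorned rules are marked, so each occurs only once in its body.

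*Part 3.* Every atom on a cycle or a bridge has arity at least two. A variable on it therefore has two occurrences outside filters. ∎

### Proof of Propositions 2 and 3

Let $\Sigma$ be a constant-free datalog program. A *descent* is a sequence of adorned rules $(\sigma_1,I_1),\dots,(\sigma_t,I_t)$ such that:

- $I_1$ contains all head positions of $\sigma_1$;
- for $i<t$, a chosen body atom $\beta_i$ of $\sigma_i$ has the head relation of $\sigma_{i+1}$, and $I_{i+1}=(I_i)_{\beta_i}$.

By Definition 2, every adorned rule ends some descent.

Given a descent, let $\Sigma'$ be the relabelling with one copy of $\sigma_i$ for each $i$, indexed as follows. The atom $\beta_i$ and the head of $\sigma_{i+1}$ share a relation name, and all names are otherwise distinct. From now on $\sigma_i$ denotes the copy, and "bound in $\sigma_i$" refers to $I_i$. For $i<t$, the body atoms of $\sigma_i$ other than $\beta_i$ are called *side atoms*.

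**Lemma 1.** *Suppose that $G(\sigma_i,I_i)$ is a forest for all $i<t$. Let $\mathcal N$ be an interpretation of the body relations of $\sigma_t$, with set of objects $O$, and let $\emptyset\ne A\subseteq O$. Suppose that, for each $a\in A$, no match of the body of $\sigma_t$ in $\mathcal N$ sends all bound variables to $a$.*

*Then $\Sigma'$ has a model $\mathcal M\supseteq\mathcal N$ with objects $O$ and the following property. If $\eta$ realises $\mathcal M$ and $a\in A$, then no match of the body of $\sigma_t$ in $\eta$ with values in $K=\mathrm{CH}(\eta(O))$ sends all bound variables to $\eta(a)$.*

*Proof.* Add to $\mathcal N$ all facts over $O$ for the relations of the side atoms. Let $\mathcal M$ be the closure of the result under the rules of $\Sigma'$ that are not constraints.

Let $a\in A$ and $i<t$. Suppose a match $g$ of the body of $\sigma_i$ in $\mathcal M$ sends all bound variables to $a$. The fact $g(\beta_i)$ has $a$ at all positions in $I_{i+1}$, and only $\sigma_{i+1}$ can have derived it. So the body of $\sigma_{i+1}$ has a match of the same kind. Since $\mathcal M$ and $\mathcal N$ agree on the body relations of $\sigma_t$, it follows that the body of $\sigma_1$ has no such match.

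If $\sigma_1$ is a constraint, it has no bound variables, so its body has no match at all. Otherwise $H(a,\dots,a)\notin\mathcal M$, where $H$ is the head relation of $\sigma_1$. In both cases $\mathcal M$ is a model of $\Sigma'$.

Now let $\eta$ realise $\mathcal M$. Suppose the body of $\sigma_{i+1}$ has a match in $\eta$ with values in $K$ that sends all bound variables to $\eta(a)$. Its head then holds at a tuple $\bar p$ over $K$ with $p_j=\eta(a)$ for $j\in I_{i+1}$. As $G(\sigma_i,I_i)$ is a forest, the positions of $\beta_i$ outside $I_{i+1}$ hold pairwise distinct free variables. Send these variables to the corresponding entries of $\bar p$, and all other variables of $\sigma_i$ to $\eta(a)$. This satisfies $\beta_i$. It also satisfies each $r$-ary side atom, whose region contains $\mathrm{CH}(\eta(O)^r)=K^r$.

By induction, such a match for $\sigma_t$ yields one for $\sigma_1$. This either violates a constraint or puts $H(a,\dots,a)$ into $\phi(\eta)=\mathcal M$, a contradiction. ∎

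*Proof of Proposition 2.* Take a shortest descent whose last join graph has a cycle, and fix an edge $e$ of this cycle. Let $O=\{0,1\}$ and $A=\{0\}$. For each body atom of $\sigma_t$ and each $s\in\{0,1\}$, put one fact into $\mathcal N$. This fact has $0$ at the bound positions and $s$ at the free positions, except that the occurrence corresponding to $e$ receives $1-s$.

A match in $\mathcal N$ would label each variable of the cycle with its value, and each atom of the cycle with its bit $s$. These labels would differ across $e$ and agree across every other edge of the cycle, which is impossible. So Lemma 1 applies and yields a model $\mathcal M$.

Suppose $\eta$ realises $\mathcal M$. Send all bound variables of $\sigma_t$ to $\eta(0)$ and all free variables to $\frac12(\eta(0)+\eta(1))$. Each body atom is mapped to the midpoint of its two facts, so this is a match. This contradicts Lemma 1. ∎

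*Proof of Proposition 3.* Take a descent whose last join graph has a bridge, between atoms $\alpha$ and $\beta$. Let $O$ be a nonempty countable set and $(S_a)_{a\in O}$ a family of subsets of $O$. For a body atom $\gamma$ of $\sigma_t$, let $\gamma[a,b]$ be the fact obtained by replacing bound variables with $a$ and free variables with $b$. For all $a,b\in O$, let $\mathcal N$ contain

- $\alpha[a,b]$ if $b\in S_a$;
- $\beta[a,b]$ if $b\notin S_a$;
- $\gamma[a,b]$ for every other body atom $\gamma$.

A match in $\mathcal N$ gives the same value $b$ to all variables on the bridge. Both $\alpha$ and $\beta$ contain a bound variable. So if the match sent all bound variables to $a$, we would have both $b\in S_a$ and $b\notin S_a$. Hence Lemma 1 applies with $A=O$.

Let $\eta$ realise the resulting model in dimension $m$. Then

$$\mathrm{CH}(\eta(S_a))\cap\mathrm{CH}(\eta(O\setminus S_a))=\emptyset\quad\text{for all }a\in O.\tag{6}$$

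Indeed, if $p$ were a common point, sending bound variables to $\eta(a)$ and free variables to $p$ would give a match by convexity.

For Part 1, we use Corollary 1.2 of Alon, Frankl, and Rödl (1985) in the following form. There is $c>0$ such that, for all large $n$, some family of $n$ subsets of an $n$-element set has this property: if the elements are placed in $\mathbb R^m$ so that each subset is strictly separated from its complement by a hyperplane, then $m\ge cn$. Choose $(S_a)$ to be this family. The hulls in (6) are compact and disjoint, so the hyperplanes exist.

For Part 2, let $O$ be infinite and let $(S_a)$ list all its finite subsets. By Radon's theorem, any $m+2$ points of $\mathbb R^m$ can be split into two parts whose convex hulls meet. This contradicts (6) for every $m$. ∎

### Proof of Proposition 4

We start with three geometric facts. For $C\subseteq O$, write $[C]=\mathrm{CH}(v(C))$, so that $K=[O]$.

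**(F1)** For both choices of $v$, each $v(a)$ is extreme in $K$. This is clear for affinely independent vectors. For (4), the affine function $p\mapsto p_2-2s_ap_1+s_a^2$ takes the value $(s_b-s_a)^2$ at $v(b)$, so $v(a)$ is its only minimiser on $K$. Consequently, $v(a)\in[C]$ iff $a\in C$. Likewise, a tuple of object vectors lies in $\widehat R$ iff the tuple of objects lies in $R^{\mathcal M}$.

**(F2)** For the vectors (4) and $C\in\mathcal F$, a convex combination has $C$-coordinate 1 iff all its objects of positive weight lie in $C$. Hence $[C]$ is a face of $K$, and $[C_1]\cap\dots\cap[C_l]=[C_1\cap\dots\cap C_l]$ for $C_1,\dots,C_l\in\mathcal F$.

**(F3)** If $Q$ is a product of $r$ faces of $K$ and $E$ is convex, then $\{\bar p\in K^r:\bar p\in Q\Rightarrow\bar p\in E\}$ is convex. Indeed, $Q$ is a face of $K^r$. If a proper convex combination of two points of this set lies in $Q$, then both points lie in $Q$ and hence in $E$. So the combination lies in $E$ too.

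#### Parts 1 and 2

Let $\sigma$ be a rule and $I$ a set of head positions. Consider the assignments $h$ of vectors to the body variables that send bound variables into $v(O)$, and each body atom $R(\bar t)$ into $\widehat R$. Here a constant $c$ is always sent to $v(c)$. We say that $(\sigma,I)$ *glues* if each such $h$ is a convex combination of assignments $v\circ g$, where $g$ ranges over matches of the body in $\mathcal M$.

**Lemma 2.** *If every adorned rule glues, then (5) realises $\mathcal M$.*

*Proof.* The region $\eta(R)$ is an intersection of sets as in (F3), one for each adornment and each choice of objects at its positions. It is therefore convex. Every tuple of object vectors is pinned, so $\phi(\eta)=\mathcal M$ by (F1).

Let $h$ be a match in $\eta$ of the body of a rule $\sigma$ with head relation $H$. All values of $h$ lie in $K$. We distinguish two cases.

Suppose first that, for some adornment $I$ of $H$, all bound variables of $(\sigma,I)$ are sent into $v(O)$. The image of each body atom $\beta$ is then pinned, because $I_\beta$ is an adornment. It therefore lies in the hull of its relation. Gluing gives $h=\sum_i\lambda_i\,(v\circ g_i)$ for matches $g_i$ in $\mathcal M$. As $\mathcal M$ is a model, $\sigma$ is not a constraint, and each $g_i$ extends to a match $g_i'$ of the head. Send each existential variable $z$ to $\sum_i\lambda_i v(g_i'(z))$. The image of the head then lies in $\widehat H\subseteq\eta(H)$.

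Otherwise, every adornment of $H$ contains a position whose body variable is sent outside $v(O)$. In particular, $H\neq\bot$. Give the existential variables arbitrary values in $K$. The image of the head is not pinned, so it lies in $\eta(H)$. ∎

**Lemma 3.** *The pair $(\sigma,I)$ glues in each of the following cases:*

1. *the vectors $v(a)$ are affinely independent and $G(\sigma,I)$ is a forest;*
2. *$v$ is given by (4), each free variable occurs at most once in the body outside filters, and $A^{\mathcal M}\in\mathcal F$ for each filter $A(y)$.*

*Proof.* Let $h$ be as in the definition of gluing. For each body atom $\beta=R(\bar t)$, choose a finitely supported probability distribution $\nu_\beta$ on $R^{\mathcal M}$ whose mean under $v$ is $h(\bar t)$. By (F1), at each bound position, all tuples in its support have the object prescribed by $h$. It suffices to construct a finitely supported random match $g$ such that $v(g(y))$ has mean $h(y)$ for each free variable $y$.

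In Case 1, there is a unique distribution $\mu_y$ on $O$ with mean $h(y)$. Hence $\mu_y$ is the marginal of $\nu_\beta$ at every occurrence of $y$. Root each tree of the forest at an atom, and draw a tuple for that atom from its distribution. Then proceed downwards. For an atom $\beta$ with parent $y$, draw from $\nu_\beta$ conditioned on the value already given to $y$. The other free positions of $\beta$ hold distinct variables that have no value yet, so no conflict arises. By induction, the tuple of each $\beta$ has law $\nu_\beta$ and the value of each $y$ has law $\mu_y$. In particular, we only condition on events of positive probability.

In Case 2, draw tuples independently for all atoms that are not filters. For each free variable $y$ that still has no value, draw one from any finitely supported distribution with mean $h(y)$. Each free variable has now received exactly one value, with the correct mean. For a filter $A(y)$, we have $h(y)\in[A^{\mathcal M}]$. By (F2), $g(y)\in A^{\mathcal M}$ with probability 1. ∎

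Lemmas 2 and 3 prove Parts 1 and 2.

If $(\sigma,\emptyset)$ glues for every rule $\sigma$, the first case in the proof of Lemma 2 shows that the hulls $\widehat R$ themselves realise $\mathcal M$. By Lemma 3 and the proof of Proposition 1, this applies to repetition-free quasi-chained rules over affinely independent vectors. If the rules are also guarded and constant-free, it applies to the vectors (4) with one coordinate per unary relation name. This justifies the remark on polytopes in Section 5.

#### Part 3

We add coordinates for sets that are definable by parts of rule bodies. The difficulty is that recursion could nest these definitions indefinitely. We show that, without bridges, the depth needed is bounded in terms of the largest arity $k$ in $\Sigma$.

**Vectors.** Let $\mathcal L_0=\{O\}$. Let $\mathcal L_{d+1}$ be the closure under intersection of $\mathcal L_d$ together with all sets

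$$\{g(y): g\text{ is a match of }B\text{ in }\mathcal M\text{ with }g(z)\in C_z\text{ for all variables $z$ of }B\}.\tag{7}$$

Here $B$ is a subset of a rule body, $y$ is a variable of $B$, and each $C_z$ belongs to $\mathcal L_d$. By induction, $|\mathcal L_d|$ is bounded in terms of $\Sigma$ and $d$ alone. We use the vectors (4) with $\mathcal F=\mathcal L_{k+1}$, so the dimension is bounded in terms of $\Sigma$.

**Regions.** A *test* for an $r$-ary relation $R$ consists of a set $\rho$ of positions and a box $C_1\times\dots\times C_r$ of subsets of $O$. It is of one of two kinds:

- *closed*: $\rho$ is an adornment of $R$, and $C_j$ is a singleton for each $j\in\rho$;
- *open*: $\emptyset$ is an adornment of $R$, $\rho=\{i\}$, and $C_i=O$.

In both cases we require a chain $\mathcal J$ of adornments of $R$, ordered by inclusion. All its members must contain $\rho$, one must contain all positions, and for each $j\notin\rho$ we must have

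$$C_j\in\mathcal L_{k+1-w(j)},\qquad\text{where } w(j)=\min\{|J\setminus\rho| : j\in J\in\mathcal J\}.\tag{8}$$

Note that $1\le w(j)\le k$.

Let $T=R^{\mathcal M}\cap(C_1\times\dots\times C_r)$. A tuple $\bar p\in K^r$ outside $[C_1]\times\dots\times[C_r]$ always *passes* the test. A tuple inside this product passes a closed test if $T\ne\emptyset$, and an open test if $p_i\in[\pi_i(T)]$. Let $\eta(R)$ be the set of tuples in $K^r$ that pass all tests for $R$.

These regions are convex by (F1)–(F3). By (F1), the image of a fact of $\mathcal M$ passes all tests. The image of any other tuple of objects fails the closed test that fixes all its positions. Hence $\phi(\eta)=\mathcal M$, and the next lemma completes the proof.

**Lemma 4.** *These regions satisfy every rule $\sigma\in\Sigma$.*

*Proof.* Let $H(t_1,\dots,t_r)$ be the head of $\sigma$, and let $h$ be a match of the body in $\eta$. All values of $h$ lie in $K$. Fix a test for $H$, with $\rho$, $C_j$, $\mathcal J$, $w$ and $T$ as above. We show that $h(\bar t)$ passes it, and may assume that $h(t_j)\in[C_j]$ for all $j$. This also covers constraints: $\bot$ has a closed test with $T=\emptyset$ that cannot be passed, so in that case the argument shows that $h$ does not exist.

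Put $I=\rho$ for a closed test and $I=\emptyset$ for an open test. Then $(\sigma,I)$ is an adorned rule, and the words "bound" and "free" refer to it. Each bound variable $x$ satisfies $h(x)=v(a_x)$ for some object $a_x$. For $J\in\mathcal J$, let $V_J=\{t_j:j\in J\}$. These sets form a chain, and each contains all bound variables.

*Step 1: choosing roots.* Root each tree of $G(\sigma,I)$ as follows.

- If it has an atom with a bound variable, take that atom. It is unique, as there are no bridges.
- If the test is open and the tree contains $t_i$, take $t_i$. (Open tests give no bound variables.)
- Otherwise, take a variable of the tree from the smallest $V_J$ that meets the tree. If no $V_J$ does, take any variable of the tree.

We claim:

$$\text{if a free variable }z\text{ lies in }V_J,\text{ then so does every variable above }z.\tag{9}$$

By construction, the root of the tree of $z$ is a variable in $V_J$ or an atom containing one. Suppose that $y\notin V_J$ lies above $z$. On the path from the root to $z$, there are then atoms containing a variable of $V_J$ on both sides of $y$. Take the nearest one on each side. No variable on the path between these two atoms lies in $V_J$, since that would give a nearer atom. This path is thus a bridge in $G(\sigma,J)$. But $(\sigma,J)$ is an adorned rule, a contradiction.

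*Step 2: defining boxes.* For a free variable $y$, let $W(y)=\bigcap\{C_j:t_j=y\}$, where the empty intersection is $O$. Then $W(y)\in\mathcal L_k$. Working upwards from the leaves, we define the following.

- For an atom $\beta$, the box $Q_\beta$ has $\{a_x\}$ at the positions of each bound variable $x$, the set $O$ at the position of its parent (if any), and $Y(y)$ at the position of each child $y$.
- $T_\beta$ is the set of tuples of the relation of $\beta$ in $\mathcal M$ that lie in $Q_\beta$.
- If $\beta$ has a parent, $Z(\beta)$ is the projection of $T_\beta$ onto the parent's position.
- For a free variable $y$, $Y(y)=W(y)\cap\bigcap\{Z(\beta):\beta\text{ is a child of }y\}$.

Let $\beta$ be an atom with a parent. Its subtree contains no bound variables. Because it is a tree, $Z(\beta)$ is the set of values that the parent takes in those matches of the subtree's atoms that send each variable $z$ below $\beta$ into $W(z)$. By (7),

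$$Z(\beta)\in\mathcal L_{d+1}\quad\text{whenever } W(z)\in\mathcal L_d\text{ for all $z$ below }\beta.\tag{10}$$

In particular, all sets $Z(\beta)$ and $Y(y)$ belong to $\mathcal F$.

*Step 3: each $Q_\beta$ is a test.* If $\beta$ is a root, let $\rho'=I_\beta$, which is an adornment. Otherwise, let $\rho'$ consist of the parent's position; in this case $I_\beta=\emptyset$ is an adornment. We show that $(\rho',Q_\beta)$ is a closed or an open test, respectively. Only condition (8) remains to be checked.

For $J\in\mathcal J$, the set $J_\beta$ of positions of $\beta$ that hold variables of $V_J$ is an adornment. Let $\mathcal J'$ consist of those $J_\beta$ that contain $\rho'$, together with the set of all positions of $\beta$. This is a chain. Let $y$ be a child of $\beta$, and let $w'$ be the value that (8) gives to its position for $\mathcal J'$ and $\rho'$.

Consider a head position $j$ such that $t_j$ is $y$ or lies below $y$. Positions in $\rho$ hold only bound variables or a root, so $j\notin\rho$. Choose $J\in\mathcal J$ with $j\in J$ and $|J\setminus\rho|=w(j)$. By (9), $V_J$ contains $y$ and the parent of $\beta$, if there is one. It also contains all bound variables. So $J_\beta$ belongs to $\mathcal J'$ and contains the position of $y$.

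The positions in $J_\beta\setminus\rho'$ hold distinct children of $\beta$, and each of these occurs in the head at a position in $J\setminus\rho$. Hence

$$w'\le|J_\beta\setminus\rho'|\le|J\setminus\rho|=w(j).$$

If $t_j$ lies strictly below $y$, then it is not a child of $\beta$. Position $j$ is then unused in this count, so $w'\le w(j)-1$.

By (8), we obtain $W(y)\in\mathcal L_{k+1-w'}$, and $W(z)\in\mathcal L_{k-w'}$ for all $z$ strictly below $y$. Now (10) gives $Y(y)\in\mathcal L_{k+1-w'}$, as required.

*Step 4: evaluating the body.* We show by upward induction that $h(y)\in[Y(y)]$ for each free variable $y$. Let $\beta$ be a child of $y$. By the induction hypothesis, the image of $\beta$ lies in the product of faces given by $Q_\beta$. It passes the open test from Step 3, so $h(y)\in[Z(\beta)]$. Moreover, $h(y)\in[C_j]$ whenever $t_j=y$. The claim follows from (F2).

In particular, $Y(y)\ne\emptyset$ for each root variable $y$. For each root atom $\beta$, the closed test from Step 3 gives $T_\beta\ne\emptyset$. Choose an arbitrary element of each of these sets. By the definitions of $Y$ and $Z$, the choices extend downwards to a match $g$ of the whole body in $\mathcal M$. It satisfies $g(x)=a_x$ for bound $x$ and $g(y)\in W(y)$ for free $y$.

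We have $g(t_j)\in C_j$ for all $j$. For free $t_j$ this holds by the definition of $W$. For bound $t_j$ it follows from $h(t_j)\in[C_j]$ and (F1). Since $\mathcal M$ satisfies $\sigma$, we get $g(\bar t)\in T$.

Thus $T\ne\emptyset$, which settles the case of a closed test. For an open test, $t_i$ is a root, so $g(t_i)$ can be any element of $Y(t_i)$. Hence $Y(t_i)\subseteq\pi_i(T)$, and $h(t_i)\in[Y(t_i)]\subseteq[\pi_i(T)]$. ∎
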